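# Safe, Convergent Blending for Mechanical Systems and the Limits of Passive Safety Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the layer in which the controller of Shaw Cortez, Verginis, and Dimarogonas blends a nominal torque with a safe one on a fully actuated robot. For a blending weight that is positive inside the safe set, we show that the blend is passive from the *nominal torque* to the velocity. Under any spring-damper nominal law, motions inside the safe set therefore approach equilibria. A concave constraint function, a strictly convex spring potential, and a monotone weight give global asymptotic stability. For two or more degrees of freedom, we prove a converse. Any continuously differentiable scalar weight that stays positive when the robot slows down must depend on velocity only through kinetic energy. Otherwise, it turns some globally stabilizing nonlinear spring-damper law into one with a stable limit cycle. We also show that passivity from the *human force* cannot be preserved for all PD laws by a continuous, memoryless filter that confines the robot to a bounded, connected region under arbitrary commands and passes small commands at some interior rest state. Finally, a closed-form matrix-weighted blend extends the convergence guarantees to joint speed limits.

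## I. Introduction

Robots that work with people are commonly driven by a virtual spring and damper. Such a law brings the robot to rest and lets the human extract only a bounded amount of energy. It does not enforce position or speed limits, so a safety filter is placed between it and the motors. One would like to know which of the two original properties survive.

Convergence need not survive. Filters based on control barrier functions [2] can create stable undesired equilibria [3] and limit cycles [4]. Limit cycles can be excluded by tuning for a class of planar systems [4], and global stability conditions are known for linear plants [5], [6].

Passivity need not survive either. Conditions for preserving it are given in [7], and other designs restore it with controller states [8] or give it up when constraints require [9]. Quadratic programs built on energy-based barriers [10] only remove energy, as analyzed for kinetic energy limits in [11]. With position constraints, however, they become singular at low speed.

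To remove this singularity, Shaw Cortez, Verginis, and Dimarogonas [1] replaced the quadratic program by a convex combination of the nominal torque and a restoring torque. Their controller equals the nominal one deep inside the safe set and is passive outside it. For the layer in between, only set invariance is established. That layer matters, because it is where the robot operates whenever the task pushes against a constraint.

In this paper, we ask whether this layer can pump energy into the robot, and whether the energy-based weight of [1] is a convenience or a necessity. We show that the reciprocal of the weight is an integrating factor for the power balance. This yields a storage function at the nominal input and, under convexity, global stability for the full nonlinear dynamics without gain conditions (Theorems 1 and 2). With at least two degrees of freedom, we then show that a regular scalar blend must use kinetic energy to avoid limit cycles, whatever its backup law (Theorem 4). The human, on the other hand, can extract unbounded energy, and we show that this is unavoidable for a broad class of continuous, memoryless filters (Theorem 5).

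The necessity result rests on a converse passivity theorem (Theorem 3). Earlier converses [12], [13] infer passivity from stability against passive linear environments or passive input-output maps. Ours is restricted to fully actuated mechanical systems, but it tests only static springs and dampers and produces either a differentiable storage function or a periodic orbit. Energy shaping [14], artificial potentials [15], and the curl test for a static force field [16] are classical, and we use all three.

*Notation*: $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $H\succ0$ means symmetric positive definite. The closure of $\mathcal A$ is $\bar{\mathcal A}$. A solution approaches a set if its distance to the set tends to zero. LaSalle's principle is [17, Theorem 4.4].

## II. Preliminaries

### A. System Dynamics

We consider the fully actuated system

$$\dot q=v,\qquad M(q)\dot v+C(q,v)v+Fv+g(q)=u+\mu, \tag{1}$$

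with $q,v\in\mathbb R^n$, control $u$, and human force $\mu$. The inertia $M$ is $C^2$, the maps $C$ and $g$ are locally Lipschitz, and $F\succ0$ is constant. We set $\mu=0$ unless stated otherwise. Let $K=\frac12v^TM(q)v$. We assume the usual properties.

**Property 1.** $M(q)$ is symmetric, with eigenvalues bounded below by a positive constant.

**Property 2.** $\dot M-2C$ is skew-symmetric. Hence $\dot K=v^T(M\dot v+Cv)$ along every $C^2$ curve.

### B. Problem Formulation

Write $w=u_{nom}-g(q)$ for the nominal command. A *memoryless filter* is a law $u=g(q)+\Pi(q,v,w)$.

**Definition 1.** A *spring-damper law* is

$$w=-\nabla U(q)-d(q,v), \tag{2}$$

where $\nabla U$ and $d$ are locally Lipschitz and $v^Td\ge0$. It is *strict* if $v^Td>0$ for $v\neq0$.

The damper may be nonlinear and may have a workless component. Continuity forces $d(q,0)=0$. Without a filter, $\frac d{dt}(K+U)\le-v^TFv$, so there is no nonconstant periodic solution. If $U=\frac{k_p}2\|q-q_d\|^2$ with $k_p>0$, then $(q_d,0)$ is globally asymptotically stable by LaSalle's principle [14].

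**Definition 2.** A *storage function at the nominal port* on an open set $\Omega$ is a $C^1$ function $S$ with $\dot S\le v^Tw$ for all states in $\Omega$ and all $w$. For a fixed nominal law, a storage function at the *human port* satisfies $\dot S\le v^T\mu$ for all $\mu$. A port is *passive* if it has a nonnegative storage function.

Without the sign condition, this is cyclo-passivity [18].

**Problem 1.** For the system (1), determine:

1. whether the controller of [1] preserves convergence under spring-damper laws;
2. which other blending weights avoid oscillation;
3. whether a continuous, memoryless safety filter can preserve passivity at the human port.

## III. Proposed Solution

### A. Background

Let $c$ have a locally Lipschitz gradient, with $\mathcal Q=\{c\ge0\}$ compact and $\max c>0$. For $k_h>0$, put

$$\rho(q)=k_hc(q),\qquad h(q,v)=\rho(q)-K(q,v).$$

This is the energy-based barrier of [10]. The safe set $\mathcal C=\{h\ge0\}$ is compact by Property 1. The controller of [1] is

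$$u=g+\phi(h)\,w+(1-\phi(h))\nabla\rho. \tag{3}$$

Here $\phi:\mathbb R\to[0,1]$ is Lipschitz, vanishes on $(-\infty,0]$, and equals one on $[\varepsilon,\infty)$ for some $\varepsilon>0$. We also assume that $\phi>0$ on $(0,\varepsilon)$. This holds for the cubic weight used in the experiments of [1].

It is shown in [1] that (3) renders $\mathcal C$ forward invariant and that the human port is passive where $h\le0$.

### B. Passivity at the Nominal Port and Convergence

Along (1) and (3), we have $\dot K=v^T(\phi w+(1-\phi)\nabla\rho-Fv+\mu)$. Substituting $v^T\nabla\rho=\dot h+\dot K$ gives

$$\phi\dot K-(1-\phi)\dot h=\phi\,v^Tw-v^TFv+v^T\mu. \tag{4}$$

At a state with $v=0$, and with $\mu=0$, the acceleration vanishes exactly when

$$\phi(\rho)\,w+(1-\phi(\rho))\nabla\rho=0. \tag{5}$$

Because $\phi$ depends on $h$ alone, dividing (4) by $\phi$ makes its left side a total derivative. Define

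$$B(s)=\int_s^\varepsilon\Big(\frac1{\phi(r)}-1\Big)dr,\qquad s>0.$$

The function $B$ is $C^1$, nonnegative, nonincreasing, and zero on $[\varepsilon,\infty)$. Since $\phi(r)\le Lr$ for some $L$, it tends to infinity as $s\downarrow0$.

**Theorem 1.** *Under (3), the nominal port is passive on $\Omega=\{h>0\}$. The function $S=K+B(h)$ satisfies*

$$\dot S=v^Tw-\frac{v^TFv}{\phi(h)}. \tag{6}$$

*For every continuous signal $w(t)$, a solution that starts in $\Omega$ stays in $\Omega$ for all $t\geq 0$.*

*Proof.* Dividing (4) by $\phi(h)>0$ gives (6). Since $\mathcal C$ is compact and $B$ diverges at zero, the sublevel sets of $S$ are compact subsets of $\Omega$. The velocity is bounded on $\mathcal C$, so (6) bounds $S$ on every bounded time interval. ∎

Seen from the nominal controller, the filtered robot is thus a passive plant with energy $S$. This also applies to several filtered robots coupled by a passive controller, since the storage functions add.

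**Theorem 2.** *Apply (3) to a spring-damper law, and let $W=U+B(\rho)$ on $\{\rho>0\}$.*

1. *Every solution that starts in $\Omega$ stays in a compact subset of $\Omega$ and approaches $\{(q,0):\nabla W(q)=0\}$.*
2. *Suppose a solution starts with $h=h_0\le0$, the set $\{h\ge h_0\}$ is compact, and $\nabla\rho\ne0$ wherever $h_0\le\rho\le0$. Then it enters $\Omega$ in finite time.*
3. *Suppose $\rho$ is concave, $U$ is strictly convex, and $\phi$ is nondecreasing. Then $W$ has a unique critical point $q^*$, and $(q^*,0)$ is globally asymptotically stable on $\mathbb R^{2n}$. Moreover, $U(q^*)\le U(q)$ whenever $\rho(q)\ge\varepsilon$. In particular, if $U$ has a minimizer $q_d$ with $\rho(q_d)\ge\varepsilon$, then $q^*=q_d$.*

*Proof.* 1) Let $V=S+U$. Its sublevel sets are compact in $\Omega$, and (6) gives $\dot V\le-v^TFv$. By LaSalle's principle, the solution approaches an invariant set on which $v\equiv0$. There (5) holds with $w=-\nabla U$, and it reads $\phi(\rho)\nabla W=0$.

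2) Suppose the solution never enters $\Omega$. Then $\phi=0$, and (4) gives $\dot h=v^TFv$. The solution stays in the compact set $\{h_0\le h\le0\}$. Its limit set is nonempty and invariant, and $h$ is constant on it. Hence $v=0$ on that set, and (5) gives $\nabla\rho=0$, a contradiction.

3) Since $B'=1-1/\phi$ is nondecreasing, $B$ is convex and nonincreasing. Thus $W$ is strictly convex on the bounded convex set $\{\rho>0\}$ and diverges at its boundary. Its only critical point is its minimizer $q^*$.

From $h\le\rho$ we get $V\ge K+W$, with equality at $v=0$. So $V$ has a strict minimum at $(q^*,0)$, which proves stability.

A concave function with one nonempty compact superlevel set has all superlevel sets compact. By Property 1, the same then holds for $h$. Also, $\nabla\rho$ vanishes only where $\rho$ is maximal, and there $\rho>0$. Parts 1 and 2 now give global attraction.

Finally, if $\rho(q)\ge\varepsilon$, then $U(q^*)\le W(q^*)\le W(q)=U(q)$. ∎

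Inside the region, the controller therefore has the equilibria of the singular artificial potential $W$, although its torque is a convex combination of two terms that are bounded on $\mathcal C$.

### C. Necessity of Energy-based Blending

We now ask which other filters avoid oscillation. Throughout this subsection, $n\ge2$. We call an open set $\Omega\subset\mathbb R^{2n}$ *closed under slowing* if $(q,v)\in\Omega$ implies $(q,sv)\in\Omega$ for $0\le s\le1$. For such a set, let $\mathcal O=\{q:(q,0)\in\Omega\}$ and consider

$$u=g+a(q,v)+\Lambda(q,v)\,w, \tag{7}$$

where $a$ is locally Lipschitz and $\Lambda$ is $C^1$ and invertible on $\Omega$.

A *loop* is a smooth $T$-periodic curve $\gamma$, injective on $[0,T)$, with $\dot\gamma\ne0$ and $(\gamma,\dot\gamma)\in\Omega$. It is *circular* if its image is a circle, traversed at any speed profile. The command that produces a loop, and the work of that command, are

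$$w_\gamma=\Lambda^{-1}(M\ddot\gamma+C\dot\gamma+F\dot\gamma-a),\qquad J(\gamma)=\int_0^T\dot\gamma^Tw_\gamma\,dt.$$

**Lemma 1.** *If $J\ge0$ on all loops, then (7) has a storage function $S$ at the nominal port on $\Omega$, with*

$$\nabla_vS=M\Lambda^{-T}v,\qquad \nabla_qS(q,0)=-\Lambda(q,0)^{-1}a(q,0). \tag{8}$$

*If $\mathcal O$ is a ball, it suffices that $J\ge0$ on circular loops.*

*Proof.* Denote the right sides of (8) by $p(q,v)$ and $\theta(q)$. Define

$$S_0(q,v)=\int_0^1p(q,sv)^Tv\,ds,\qquad E=p-\nabla_vS_0,$$

$$R=v^T\Lambda^{-1}(Cv+Fv-a)-v^T\nabla_qS_0-v^T\theta.$$

The function $S_0$ is $C^1$, and $E$ and $R$ are continuous. Also $R=O(\|v\|^2)$ as $v\to0$, locally uniformly in $q$. Differentiating $S_0(q,tv)=\int_0^tp(q,sv)^Tv\,ds$ at $t=1$ gives $E^Tv=0$. Along every motion in $\Omega$,

$$v^Tw=\dot S_0+\theta^Tv+E^T\dot v+R. \tag{9}$$

Let $z(s)$ be a smooth simple closed curve in $\mathcal O$, parametrized by arc length and traversed with speed $\nu(s)>0$. Then $v=\nu z'$ and $\dot v=\nu\nu'z'+\nu^2z''$. Since $E^Tv=0$, the term with $\nu'$ drops out of (9), and

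$$J=\oint\theta^Tz'\,ds+\oint\ell(s,\nu(s))\,ds,$$

where

$$\ell(s,\nu)=\nu\,E(z,\nu z')^Tz''+\frac{R(z,\nu z')}{\nu}.$$

The function $\ell$ extends continuously to $\nu=0$ with value zero.

*Step 1: $\theta$ is a gradient.* Let a constant speed tend to zero, in both orientations. This shows that $\theta$ has zero circulation around $z$. By rounding corners, the same holds for simple closed polygons. Every closed polygon splits into simple ones and retraced segments. Hence $\theta=\nabla\sigma$ for some $\sigma\in C^1(\mathcal O)$.

If $\mathcal O$ is a ball and only circles are tested, mollify $\theta$. The mollified field has zero circulation around small circles, so it is curl-free by Stokes' theorem. It is therefore a gradient on each smaller ball. Passing to the locally uniform limit gives $\theta=\nabla\sigma$ again.

*Step 2: $\ell\ge0$.* Fix $s_0$ and $\nu_0>0$ with $(z(s_0),\nu_0z'(s_0))\in\Omega$. Choose a closed interval $I'$ around $s_0$ on which $(z,\nu_0z')\in\Omega$, and a smaller closed interval $I$ around $s_0$ in its interior.

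Take smooth speeds $0<\nu_j\le\nu_0$ that equal $1/j$ outside $I'$ and converge pointwise to $\nu_0$ on $I$ and to zero elsewhere. For large $j$ they define loops, because $\Omega$ is open and closed under slowing. Step 1 and dominated convergence give $\int_I\ell(s,\nu_0)\,ds\ge0$. Shrinking $I$ gives $\ell(s_0,\nu_0)\ge0$.

*Step 3: $E=0$ and $R\ge0$.* Fix $(q,v)\in\Omega$ with $v\ne0$, and a unit vector $N\perp v$. Apply Step 2 to the circle through $q$ with tangent direction $v$ and center $q+rN$. For all small $r>0$,

$$\frac{\|v\|^2}{r}E(q,v)^TN+R(q,v)\ge0.$$

Using both $N$ and $-N$ and letting $r\to0$ gives $E^TN=0$. Together with $E^Tv=0$, this yields $E=0$ and then $R\ge0$. Both extend to $v=0$ by continuity.

By (9), the function $S=S_0+\sigma$ satisfies $\dot S=v^Tw-R\le v^Tw$, and it satisfies (8). ∎

Next we turn a loop with negative work into an oscillation of the closed loop.

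**Definition 3.** The filter (7) *creates a limit cycle* if, for some $q_d\in\mathcal O$ and $k_p>0$, a strict spring-damper law with $U=\frac{k_p}2\|q-q_d\|^2$ gives the filtered system a nonconstant, orbitally asymptotically stable periodic solution in $\Omega$.

Without the filter, every such law globally stabilizes $(q_d,0)$.

**Lemma 2.** *Let $\gamma$ be a loop with $J=J(\gamma)<0$.*

1. *For some spring-damper law with $d=k_dv$ and constant $k_d>0$, the loop $\gamma$ solves the filtered system.*
2. *If $\gamma$ is circular with center in $\mathcal O$, the filter creates a limit cycle.*

*Proof.* 1) Put $k_d=-J/\int_0^T\|\dot\gamma\|^2dt$ and $\xi=-w_\gamma-k_d\dot\gamma$. Then $\xi$ is Lipschitz, and $f(t)=\int_0^t\xi^T\dot\gamma$ is periodic. On a smooth embedded closed curve, parameter distance modulo $T$ is comparable to Euclidean distance. Thus, with $\Delta=\gamma(t)-\gamma(s)$, there is an $L$ such that

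$$\|\xi(t)-\xi(s)\|\le L\|\Delta\|,\qquad |f(t)-f(s)-\xi(s)^T\Delta|\le L\|\Delta\|^2.$$

The Whitney–Glaeser theorem [19] states that data on a compact set satisfying these two inequalities extend to a function on $\mathbb R^n$ with Lipschitz gradient. Hence there is such a $U$ with $\nabla U(\gamma(t))=\xi(t)$. Then $-\nabla U-k_dv=w_\gamma$ along $\gamma$.

2) Let the circle have center $q_d$ and radius $r$. The function $J/T-\dot\gamma^Tw_\gamma$ has mean zero. Approximating it uniformly by the derivative of a trigonometric polynomial $f$, we obtain $\dot f+\dot\gamma^Tw_\gamma<0$ at all times. Set

$$\tilde\gamma=q_d+\sqrt{1+\frac{2f}{k_pr^2}}\;(\gamma-q_d),\qquad U=\frac{k_p}2\|q-q_d\|^2.$$

Then $U(\tilde\gamma)=k_pr^2/2+f$, and $\tilde\gamma\to\gamma$ in $C^2$ as $k_p\to\infty$. For large $k_p$, the curve $\tilde\gamma$ is therefore a planar loop with

$$\dot{\tilde\gamma}^T\big(w_{\tilde\gamma}+\nabla U(\tilde\gamma)\big)<0\quad\text{for all }t. \tag{10}$$

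Choose tubular coordinates $(\tau,y)$ in which $\tilde\gamma(t)=(t,0)$. Let $X(q)$ be the smooth vector field given by $\dot\tau=1$, $\dot y=-y$. Near the orbit $\Gamma=\{(\tilde\gamma,\dot{\tilde\gamma})\}$, define $e=v-X(q)$ and

$$w^*=\Lambda^{-1}\big(M(DX(q)v-e)+Cv+Fv-a\big).$$

Under $w^*$, we have $\dot e=-e$ and $\dot y=-y+O(\|e\|)$. Thus $\Gamma$ is an exponentially stable periodic orbit, and $w^*=w_{\tilde\gamma}$ on it.

By (10), the field $d^*=-w^*-\nabla U$ satisfies $v^Td^*>0$ on a neighborhood of $\Gamma$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in that neighborhood and equal to one near $\Gamma$. Then $d=\chi d^*+(1-\chi)v$ defines a strict spring-damper law that equals $w^*$ near $\Gamma$. ∎

**Theorem 3.** *Let $n\ge2$. For the filter (7), the following are equivalent:*

1. *The nominal port has a storage function on $\Omega$.*
2. *No strict spring-damper law produces a nonconstant periodic solution in $\Omega$.*
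3. *No spring-damper law with $d=k_dv$, $k_d>0$, produces one.*

*Proof.* If 1 holds, then $\frac d{dt}(S+U)\le-v^Td$, which gives 2. Clearly 2 implies 3. If 3 holds, Lemma 2 gives $J\ge0$ on all loops, and Lemma 1 gives 1. ∎

We apply this to a general scalar blend,

$$u=\lambda(q,v)\,u_{nom}+(1-\lambda(q,v))\,u_b(q,v). \tag{11}$$

**Theorem 4.** *Let $n\ge2$, and let the backup law $u_b$ be locally Lipschitz. Let $\lambda:\mathbb R^{2n}\to[0,1]$ be continuous, and $C^1$ on $\Omega=\{\lambda>0\}$. Suppose $\Omega$ is closed under slowing.*

1. *Unless $\lambda$ is a function of $q$ and $K$, the blend (11) creates a limit cycle. In particular, it does so unless $\Omega=\{K<b(q)\}$ for some $b:\mathbb R^n\to[0,\infty]$.*
2. *Suppose $u_b=g+\nabla\rho$ and $\Omega=\{h>0\}$, as in (3), and each set $\{\rho>s\}$ with $s>0$ is connected. Then the equivalent statements of Theorem 3 hold for every $F\succ0$ if and only if $\lambda$ is a function of $h$ alone.*

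*Proof.* The blend has the form (7) with $\Lambda=\lambda I$.

1) Suppose it creates no limit cycle. By Lemma 2, $J\ge0$ on circular loops in every ball contained in $\mathcal O$. Lemma 1, applied to the part of $\Omega$ above that ball, gives $\nabla_vS=\nabla_vK/\lambda$. The right side is $C^1$ in $v$, so its Jacobian in $v$ is symmetric. Hence $\nabla_v\lambda$ is parallel to $\nabla_vK$ for $v\ne0$.

Fix $q$ and an ellipsoid $\{v:K(q,v)=K_0\}$ with $K_0>0$. On this ellipsoid, $\lambda$ is locally constant wherever it is positive. Each positive level set is therefore both open and closed. The ellipsoid is connected because $n\ge2$, so $\lambda$ is constant on it. Since $\Omega$ is open and closed under slowing, it has the stated form.

2) The identity (4) holds with any weight $\lambda$ in place of $\phi$. If $\lambda$ is a function of $h$, dividing by $\lambda$ gives a storage function as in Theorem 1.

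Conversely, suppose the statements hold for every $F$. Lemma 1 gives a storage function satisfying (8). These formulas determine it up to a locally constant term and do not involve $F$, so one $S$ serves all $F$.

By (8), $S$ is constant on each kinetic energy ellipsoid. For $v\neq0$ we can thus write $S=K+\hat B(q,h)$, where $\hat B$ is $C^1$ on $\{0<h<\rho(q)\}$ and $\partial_h\hat B=1-1/\lambda$. By (4), the dissipation inequality becomes

$$v^T\nabla_q\hat B(q,h)\le v^TFv/\lambda.$$

Let $F\to0$, and let $v$ range over the ellipsoid with $q$ and $h$ fixed. This gives $\nabla_q\hat B=0$. By connectedness, $\hat B$ depends on $h$ alone. So does $\lambda$ for $v\ne0$, and also for $v=0$ by continuity. ∎

The mechanism behind part 1 is simple. Suppose two directions of motion have equal kinetic energy but different weights. The spring can accelerate the robot where the weight is large, turn it, and brake it where the weight is small. It then recovers more virtual energy than it spent.

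Theorem 4 applies, for example, to blends whose set $\Omega$ has box-shaped velocity sections, or Euclidean balls when $M$ is anisotropic. It also applies to (3) with a $C^1$ weight if $h$ is computed from an inertia estimate that is not pointwise proportional to $M$. The conclusion concerns some nominal law, and a given linear PD law may still converge.

### D. Passivity at the Human Port

Theorem 1 does not give passivity with respect to $\mu$. We now show that the obstruction is not specific to blending. The next theorem allows any continuous dependence on the command, including that of an optimization-based filter.

**Theorem 5.** *Let $n\ge2$, and let $\mathcal O$ be bounded, open, and connected. Let $\mathcal X\subset\bar{\mathcal O}\times\mathbb R^n$ contain $\bar{\mathcal O}\times\{0\}$ and a neighborhood of $\mathcal O\times\{0\}$. Suppose $\Pi$ is continuous on $\mathcal X\times\mathbb R^n$ and satisfies:*

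1. *for some $q_0\in\mathcal O$, $\Pi(q_0,0,w)=w$ for all small $w$;*
2. *for every constant $w$ and every rest state in $\mathcal X$, some solution with $\mu=0$ from that state stays in $\mathcal X$ for a positive time.*

*Then there are $H\succ0$ and $q_d\in\mathcal O$ with the following property. For every spring-damper law $w=-H(q-q_d)-d$, some continuous periodic force $\mu$ drives a periodic motion in $\mathcal X$ with $\oint v^T\mu\,dt<0$.*

*Proof.* Put $P(q,w)=\Pi(q,0,w)$. Let the human guide the robot at constant speed around a smooth closed curve in $\mathcal O$, using $\mu=M\dot v+Cv+Fv-\Pi$. As the speed tends to zero,

$$\oint v^T\mu\,dt\;\longrightarrow\;-\oint P\big(q,-H(q-q_d)\big)^Tdq.$$

It suffices to find $H$, $q_d$, and a curve with nonzero circulation, since the orientation is free. Suppose there are none. Then $q\mapsto P(q,-H(q-q_d))$ is a gradient on $\mathcal O$ for all $H\succ0$ and $q_d\in\mathcal O$.

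Fix an open ball $\mathcal B$ at distance more than $2\delta$ from the complement of $\mathcal O$. Let $P_\delta$ be a mollification of $P$ in $(q,w)$ with radius $\delta$. Suppose $q_d\in\mathcal B$, $H-I\succ0$, and $\|y\|,\|\zeta\|\le\delta$. Then

$$-H(q-q_d)-\zeta=-H\big((q-y)-q_d'\big),\qquad q_d'=q_d-y-H^{-1}\zeta\in\mathcal O.$$

So $P_\delta(q,-H(q-q_d))$ is an average of gradient fields on $\mathcal B$. Its Jacobian $D_qP_\delta-(D_wP_\delta)H$ is therefore symmetric.

Fix $(q,w)\in\mathcal B\times\mathbb R^n$. The point $q_d=q+H^{-1}w$ lies in $\mathcal B$ whenever the least eigenvalue of $H$ is large. Symmetry at $(q,w)$ thus holds for an open set of symmetric matrices $H$. Being an affine condition, it holds for all of them.

Taking $H=0$ shows that $D_qP_\delta$ is symmetric. Taking $H=xx^T$ then shows that every $x\neq0$ is an eigenvector of $D_wP_\delta$. Hence $D_wP_\delta=\alpha(q,w)I$. For each $j$, choose $i\ne j$. Then

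$$\partial_{w_j}\alpha=\partial_{w_i}\partial_{w_j}P_{\delta,i}=0,\qquad
\partial_{q_j}\alpha=\partial_{w_i}\partial_{q_j}P_{\delta,i}=\partial_{q_i}\partial_{w_i}P_{\delta,j}=0.$$

Thus $\alpha$ is constant on $\mathcal B\times\mathbb R^n$. Letting $\delta\to0$ and using connectedness, we obtain $P(q,w)=P(q,0)+\alpha w$ on $\mathcal O$ with a single constant $\alpha$. Hypothesis 1 gives $\alpha=1$, and continuity extends the identity to $\bar{\mathcal O}$.

Let $q_b$ maximize the first coordinate on $\bar{\mathcal O}$, and take $w=M(q_b)e_1-P(q_b,0)$. Any solution from $(q_b,0)$ has initial acceleration $e_1$, so it leaves $\bar{\mathcal O}$ immediately. This contradicts hypothesis 2. ∎

By repeating the motion, the human extracts unbounded energy. This happens for a linear PD law with a safe set point, however large its derivative gain.

Known passive designs fall outside the hypotheses. A singular artificial potential [15] has no continuous extension to the boundary, and the filter of [8] has memory. The quadratic program of [10] passes every command at rest, and it is discontinuous at the rest states on the boundary. Theorem 5 shows that the irregularity removed in [1] cannot be removed within this class of filters while keeping passivity at the human port.

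### E. Control Design

Theorem 4 restricts scalar blends to energy-based sets. A matrix weight lifts this restriction.

Let $h$ now be any $C^1$ function with compact superlevel sets and $\max h>0$. Suppose there are locally Lipschitz maps $G(q,v)\succ0$ and $\eta(q,v)$ such that

$$\nabla_vh=-Gv,\qquad v^T\eta=v^T\nabla_qh. \tag{12}$$

Put $\rho(q)=h(q,0)$ and $M_\phi=\phi M+(1-\phi)G$, where $\phi=\phi(h)$. We propose

$$u=g+Cv+Fv+MM_\phi^{-1}\big(\phi\,(w-Cv)+(1-\phi)\,\eta-Fv\big). \tag{13}$$

For the energy-based barrier, the choice $G=M$ and $\eta=\nabla\rho-Cv$ recovers (3). In general, (13) also requires knowledge of $C$ and $F$.

**Theorem 6.** *Under these assumptions, the control (13) is locally Lipschitz in $(q,v,w)$ on $\mathbb R^{3n}$, equals $u_{nom}$ where $h\ge\varepsilon$, and renders $\{h\ge0\}$ forward invariant. Theorems 1 and 2 hold with (13) in place of (3).*

*Proof.* The first two claims follow from $M_\phi\succ0$ and from setting $\phi=1$. The closed loop is

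$$\phi\,(M\dot v+Cv)+(1-\phi)(G\dot v-\eta)=\phi w-Fv.$$

By (12), $\dot h=v^T(\eta-G\dot v)$. Multiplying the closed loop by $v^T$ therefore gives (4) with $\mu=0$. In particular, $\dot h\ge0$ wherever $h\le0$, which proves invariance.

Letting $v\to0$ along rays in (12) gives $\eta(q,0)=\nabla\rho$, and hence (5). Also $v^T\nabla_vh\le0$, so $h\le\rho$. The proofs of Theorems 1 and 2 use only these facts and the compactness of superlevel sets. ∎

## IV. Human-Robot Interaction-based Examples

We treat analytically two situations modeled on the experiments of [1]. No new experiments are reported.

### A. Regulation under Position and Speed Limits

Let $c=1-q^TAq$ with $A\succ0$, and let $\phi$ be nondecreasing. By Theorem 2, the controller (3) applied to any PD law with positive definite stiffness has a globally asymptotically stable equilibrium. This holds for all $k_h,\varepsilon>0$, even if the set point is unsafe.

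To add joint speed limits $\bar v_j>0$, put $h^{(0)}=k_hc-K$ and $h^{(j)}=\bar v_j^2-v_j^2$. Combine them with the soft minimum [20]:

$$h=-\frac1\beta\log\sum_{j=0}^ne^{-\beta h^{(j)}},\qquad \pi_j=e^{-\beta(h^{(j)}-h)}.$$

Then (12) holds with $G=\pi_0M+2\operatorname{diag}(\pi_1,\dots,\pi_n)$ and $\eta=\nabla_qh$. The function $h(\cdot,0)$ is concave, and

$$\min_jh^{(j)}-\beta^{-1}\log(n+1)\le h\le\min_jh^{(j)}.$$

For large $\beta$, Theorem 6 therefore enforces all the limits on $\{h\geq0\}$ and retains global asymptotic stability. Any compact subset of $\{c>0,\ |v_j|<\bar v_j\}$ lies in $\{h\ge\varepsilon\}$ for large $k_h,\beta$ and small $\varepsilon$, so the nominal law is unchanged there. The required braking torque may grow with $k_h$.

### B. Energy Exchange in Physical Contact

Return to (3) with a spring-damper law. On $\{h>0\}$, equation (4) gives $\frac d{dt}(S+U)\le v^T\mu/\phi(h)$. Every periodic motion in this set therefore satisfies

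$$\oint\frac{v^T\mu}{\phi(h)}\,dt\ge0.$$

This has the form of the Clausius inequality [18]. If $\phi$ stays in $[\phi_-,\phi_+]$ during a cycle, the energy returned to the human is at most $\phi_+/\phi_-$ times the energy supplied.

The contact experiment of [1] uses $u_{nom}=g$. In this case passivity can be decided exactly.

**Corollary 1.** *Under (3) with $w=0$, the human port is passive on $\mathbb R^{2n}$ if and only if*

$$\big(\phi(\rho)-\phi(h)\big)\,v^T\nabla\rho\le v^TFv\quad\text{for all }(q,v). \tag{14}$$

*If (14) fails and $n\ge2$, some periodic motion has $\oint v^T\mu\,dt<0$.*

*Proof.* The function $S_\mu=K+\int_\rho^\varepsilon(1-\phi(s))\,ds$ is nonnegative. It satisfies $\dot S_\mu=v^T\mu+Z$, where $Z$ is the left side of (14) minus the right side. This proves sufficiency.

Since $\mu$ is arbitrary, any storage function has velocity gradient $Mv$. It therefore equals $S_\mu+\sigma(q)$, with $v^T\nabla\sigma+Z\le0$. As $Z=O(\|v\|^2)$, we get $\nabla\sigma=0$, and then (14).

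The last claim is Lemma 1 with $\Lambda=I$ and $\mu$ in the role of $w$. ∎

Suppose $\nabla c\ne0$ at some point where $c=0$. Near that point, choose $q$ with $\rho(q)=\varepsilon$, and choose $v$ along $\nabla\rho$ with $K=\varepsilon$. The left side of (14) is of order $\sqrt\varepsilon$, while the right side is of order $\varepsilon$. So every sufficiently thin layer is nonpassive.

For example, let $M=mI$, $F=f_0I$, and $c=1-\|q\|^2$, with $\varepsilon<k_h$. The state above violates (14) when

$$f_0^2<\frac{2mk_h(k_h-\varepsilon)}{\varepsilon}.$$

With the values $k_h=0.25$ and $\varepsilon=0.1$ used in [1], this reads $f_0^2<0.75\,m$. There is no conflict with the theorems of [1], which assert passivity only outside the interior of the safe set.

## V. Conclusion

In this paper, we showed that the energy-based blend of [1] is passive at the nominal port. This gives convergence under spring-damper laws inside the safe set, and global stability in the convex case. With at least two degrees of freedom, the scalar blends of Theorem 4 must use kinetic energy to avoid limit cycles, whereas matrix weights admit other speed constraints. The continuous, memoryless filters of Theorem 5 cannot preserve passivity at the human port for all PD laws. The guarantees assume full actuation and an exact model. It remains open which weights avoid oscillation when the nominal law is restricted to linear PD control.
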